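# A Short Proof for Locality-Sensitive Hashing without False Negatives in $l_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Pacuk, Sankowski, Węgrzycki and Wygocki on $c$-approximate nearest neighbor search without false negatives. For $n$ points in $\mathbb R^d$, any $p\in[1,\infty]$ and any $c>2\max\{\sqrt d,\,d^{1-1/p}\}$, we obtain data structures for $l_p$ with:

- polynomial preprocessing time and expected query time logarithmic in $n$, apart from the cost of the output,
- preprocessing time $O(nd\log n)$ and expected query time sublinear in $n$, with the same proviso.

The original analysis has two variants. Both use the Paley–Zygmund inequality, one with a fourth moment bound and the other with the sharp Khintchine inequality. We replace both by one estimate, proved in a few lines by flipping a single random sign. It needs only the variance of a sum of signs, and it gives exponents at least as good as either variant.

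## 1 Introduction

In near neighbor search we preprocess a set $S\subset\mathbb R^d$ of $n$ points so that the points close to a query can be found quickly. Locality-sensitive hashing (LSH) solves an approximate version of this problem, but it may overlook a close point. The following version forbids such errors.

**Definition 1.** Fix $r>0$ and $c>1$. A *$c$-approximate nearest neighbor algorithm without false negatives* for $l_p$ returns, for every query $q$ and every outcome of its random choices, a set $P$ with
$$\{x\in S:\|x-q\|_p\le r\}\subseteq P\subseteq\{x\in S:\|x-q\|_p\le cr\}.$$

Pacuk, Sankowski, Węgrzycki and Wygocki [12] constructed such an algorithm from bounded random projections. Boundedness immediately excludes false negatives. The difficulty is to show that a projection separates two distant points with constant probability. The value of this constant matters, because it determines the exponent of the preprocessing time.

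We keep their hash functions and their table, and give a new treatment of this step. It rests on the inequality
$$\mathbb P\big[\,|\langle z,v\rangle|\le t\,\big]\le\frac12+\frac{t}{2\|z\|_2}$$
for a vector $v$ of independent random signs. Both variants of their main theorem [12, Theorem 2] follow, for all their values of $p$, $c$ and $n$. The only inequality used without proof is Hölder's.

## 2 Related Work

### 2.1 Search without false negatives

LSH is due to Indyk and Motwani [11], and hashing by rounded random projections to Datar et al. [6]. For the Hamming space, Pagh [13] gave an LSH scheme without false negatives, and Ahle [1] matched the exponent of ordinary LSH. Sankowski and Wygocki [14] reached much smaller approximation factors than [12] in $l_2$. Wei [17] obtained query exponent $1/c^p+o(1)$ for $1\le p\le2$ and any $c>1$. These results need more elaborate constructions.

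Closest to our setting, Wygocki [18] kept the scheme of [12] and changed the distribution of the projection.

- For a uniform point of the cube, he applied a theorem of Bobkov and Chistyakov on log-concave sums. This requires $c>4\sqrt3\max\{\sqrt d,d^{1-1/p}\}$.
- For a uniform point of the sphere, he estimated an incomplete beta function. This requires $c>2d^{1/2+|1/2-1/p|}$.

His exponents are better than ours when $p\ge2$ or $c$ is large. For $p<2$, neither family covers the whole range of $c$ in [12].

### 2.2 Sums of random signs

Let $X$ be a weighted sum of independent signs with variance $1$. The two estimates behind [12] are
$$\mathbb P[|X|>t]\ge\tfrac13(1-t^2)^2\quad(0\le t\le1),\qquad \mathbb P[|X|>t]\ge\tfrac12(1-\sqrt2\,t)^2\quad(0\le t\le1/\sqrt2).$$
The first is Paley–Zygmund with $\mathbb EX^4\le3$. The second is Paley–Zygmund with Szarek's sharp Khintchine inequality $\mathbb E|X|\ge1/\sqrt2$ [15, 9]. Neither estimate implies the other.

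Tang and Tkocz [16, Sections 5.1–5.2] recently gave a very short proof of Szarek's inequality. They expand $\mathbb E[Xf(X)]$ one sign at a time for $f(s)=s|s|$, using an identity from [2]. Convexity then gives $\mathbb E|X|^3\le2\,\mathbb E|X|$, and Hölder's inequality finishes the proof. Inserting this into [12] is the simplest earlier proof of the full theorem that we know. It still needs Paley–Zygmund to pass from moments to probabilities, and a separate fourth moment argument for small $c$.

We use the same kind of expansion, but take $f$ to be a clipped linear function. The probability then appears directly, and no moment comparison has to be proved.

The ingredients are known. The expansion is the zero-bias identity of Goldstein and Reinert [8], specialized to signs. The clipped function comes from the concentration inequality approach in Stein's method; see Chen and Shao [4] and [3, Chapter 3]. Flipping one sign is the usual way to handle a single large coefficient, as in Dvořák and Klein [7, Section 3.5]. We have not seen the resulting Lemma 1 stated elsewhere. Sharper bounds are known, with considerably longer proofs [7, 10].

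## 3 Basic Construction

Fix $p\in[1,\infty]$ and write
$$\rho=d^{1-1/p},\qquad M=\max\{\sqrt d,\rho\},\qquad \tau=2M.$$
As in [12], draw $v$ uniformly from $\{-1,1\}^d$ and let
$$h(x)=\left\lfloor\frac{\langle x,v\rangle}{r\rho}\right\rfloor .$$
We say that $x$ and $y$ *collide* if $|h(x)-h(y)|\le1$. The scaling comes from a standard comparison of norms, checked in Appendix A.

**Observation 1 (Norms).** *For every $z\in\mathbb R^d$ we have $\|z\|_1\le\rho\|z\|_p\le M\|z\|_2$.*

**Observation 2 (Close points always collide).** *If $\|x-y\|_p\le r$, then $x$ and $y$ collide for every $v$.*

*Proof.* We have $|\langle x-y,v\rangle|\le\|x-y\|_1\le r\rho$. Two reals that differ by at most $1$ have floors that differ by at most $1$. ∎

The next lemma is the core of the proof.

**Lemma 1 (Flipping one sign).** *For every nonzero $z\in\mathbb R^d$ and every $t\ge0$,*
$$\mathbb P\big[\,|\langle z,v\rangle|\le t\,\big]\le\frac12+\frac{t}{2\|z\|_2}.$$

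*Proof.* Let $X=\langle z,v\rangle$, $\beta=\mathbb P[|X|\le t]$ and $f(s)=\max\{-t,\min\{s,t\}\}$. Flipping $v_i$ preserves the distribution of $v$ and turns $X$ into $X_i=X-2z_iv_i$. Hence $\mathbb E[v_if(X)]=-\mathbb E[v_if(X_i)]$, and so
$$\mathbb E\big[z_iv_if(X)\big]=\mathbb E\Big[\tfrac12z_iv_i\big(f(X)-f(X_i)\big)\Big].$$
The quantity inside the right-hand expectation is nonnegative, because $f$ is nondecreasing. It equals $z_i^2$ when $X$ and $X_i$ both lie in $[-t,t]$, which by the union bound has probability at least $2\beta-1$. So the expectation is at least $(2\beta-1)z_i^2$. Summing over $i$ gives
$$(2\beta-1)\|z\|_2^2\le\mathbb E[Xf(X)]\le t\,\mathbb E|X|\le t\sqrt{\mathbb EX^2}=t\|z\|_2.\qquad∎$$

**Lemma 2 (False positives).** *Let $c>\tau$. If $\|x-y\|_p>cr$, then $x$ and $y$ collide with probability less than*
$$\mathsf p_{\mathsf{fp}}=\frac12+\frac Mc<1 .$$

*Proof.* Put $z=(x-y)/(r\rho)$. Observation 1 gives $\|z\|_2\ge\rho\|z\|_p/M>c/M$. Two reals whose floors differ by at most $1$ differ by less than $2$, so a collision forces $|\langle z,v\rangle|<2$. Apply Lemma 1 with $t=2$. ∎

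### 3.1 Tightness of bounds

These two remarks are not needed for the theorems.

Lemma 1 is an equality for $z=e_1+e_2$, $t=0$, and for $z=e_1$, $t=1$. So for $d\ge2$ it is the best bound that is affine in $t/\|z\|_2\in[0,1]$.

For $p\ge2$, the threshold $\tau$ is exact for this hash function. Take $x=\varepsilon r\rho\,e_1$ and $y=(2-\varepsilon)r\rho\,e_1$ with $0<\varepsilon<1$. Their hashes are either $0,1$ or $-1,-2$. Thus they always collide, although their distance is $(1-\varepsilon)\tau r$.

## 4 The algorithm

We count costs as in [12]. Arithmetic operations, floors and dictionary operations on integer keys have unit cost, and a distance computation costs $O(d)$. (With hash tables, the dictionary cost holds in expectation [5].) The structure stores references to the input points, and its memory bound excludes the input itself. Expected query times refer to any fixed query. Throughout, $n>d$.

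We first analyze the table of [12] with an arbitrary number of hash functions.

**Theorem 1.** *For every $p\in[1,\infty]$, $c>\tau$ and integer $k\ge1$, there is a $c$-approximate nearest neighbor algorithm without false negatives for $l_p$ with:*

- *preprocessing time $O(n(kd+3^k))$,*
- *memory $O(n3^k)$,*
- *expected query time $O(d(|P|+k+n\,\mathsf p_{\mathsf{fp}}^{\,k}))$.*

*Proof.* Let $g=(h_1,\dots,h_k)$ consist of independent copies of $h$. Store each $x\in S$ under all keys in $g(x)+\{-1,0,1\}^k$, using a trie of depth $k$. Computing $g(x)$ costs $O(kd)$. The keys of $x$ form a ternary tree with $O(3^k)$ nodes, so inserting them takes $O(3^k)$ time and memory. The sign vectors occupy $kd\le n3^k$ further words.

Given $q$, scan the list stored under $g(q)$ and return those of its points that lie within distance $cr$ of $q$. A point is on this list exactly when it collides with $q$ under every $h_j$. By Observation 2, the list always contains all points within distance $r$, so the answer is correct.

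By Lemma 2 and independence, the expected number of points scanned but not returned is at most $n\,\mathsf p_{\mathsf{fp}}^{\,k}$. Finding the list costs $O(kd)$, and each point on it costs $O(d)$. ∎

Choosing $k$ so that at most $d$ false positives are expected gives the main theorem.

**Theorem 2.** *Let $p\in[1,\infty]$, $c>\tau$, $n>d$ and $\gamma=\dfrac{\ln3}{-\ln\mathsf p_{\mathsf{fp}}}$. There is a $c$-approximate nearest neighbor algorithm without false negatives for $l_p$ with:*

- *preprocessing time $O\big(n(\gamma d\log n+(n/d)^\gamma)\big)$,*
- *memory $O\big(n(n/d)^\gamma\big)$,*
- *expected query time $O\big(d(|P|+\gamma\log n+d)\big)$.*

*Proof.* Apply Theorem 1 with $k=\lceil\gamma\log_3(n/d)\rceil$. Then $3^k\le3(n/d)^\gamma$. Since $\mathsf p_{\mathsf{fp}}=3^{-1/\gamma}$, we have $n\,\mathsf p_{\mathsf{fp}}^{\,k}\le d$. Finally, $\mathsf p_{\mathsf{fp}}>1/2$ gives $\gamma>1$, so $k=O(\gamma\log n)$. ∎

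It remains to check that this contains [12, Theorem 2]. That theorem states the same bounds, with the larger $\gamma d$ as the last term of the query time, and with $\gamma$ computed from one of
$$\mathsf p_{\mathsf{fp},1}=1-\tfrac13\big(1-\tau_1^2/c^2\big)^2\quad\text{for } c>\tau_1=\tau/\alpha,$$
$$\mathsf p_{\mathsf{fp},2}=1-\tfrac12\big(1-\tau_2/c\big)^2\quad\text{for } c>\tau_2=\sqrt2\,\tau .$$
Here $\alpha$ is the standard deviation of a coordinate of the projection in the first variant. To exclude false negatives, [12] takes these coordinates in $[-1,1]$, so $\alpha\le1$. Both thresholds are therefore at least $\tau$. The proof in [12] takes "large enough $n$" to mean $n>d/(-\ln\mathsf p_{\mathsf{fp},j})$, which implies $n>d$. The remaining comparison is checked in Appendix B.

**Observation 3 (Comparison of constants).** *If $j\in\{1,2\}$ and $c>\tau_j$, then $\mathsf p_{\mathsf{fp}}<\mathsf p_{\mathsf{fp},j}$.*

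So our $\gamma$ is smaller, and all three bounds increase with $\gamma$. Random signs thus achieve the bounds of both variants, for every admissible $\alpha$, and no other distribution has to be analyzed. For example, at $c=2\tau$ we get $\gamma\approx3.82$. The first variant gives about $5.29$ at best, and the second about $25.1$.

### 4.1 Light preprocessing

The second algorithm of [12] enumerates the neighboring keys at query time instead. The same lemma covers it.

**Theorem 3.** *Under the assumptions of Theorem 2, there is a $c$-approximate nearest neighbor algorithm without false negatives for $l_p$ with:*

- *preprocessing time $O(nd\log n)$,*
- *memory $O(n\log n)$,*
- *expected query time $O\big(d(|P|+n^{\gamma/(1+\gamma)})\big)$.*

*Proof.* Store each $x$ only under $g(x)$, which takes time $O(nkd)$ and memory $O(nk)$. Given $q$, visit the keys $g(q)+\{-1,0,1\}^k$ in the trie in time $O(3^k)$. This finds the same candidates as in Theorem 1. For $k=\lceil\frac{\gamma}{1+\gamma}\log_3n\rceil=O(\log n)$, each of $k$, $3^k$ and $n\,\mathsf p_{\mathsf{fp}}^{\,k}=n3^{-k/\gamma}$ is $O(n^{\gamma/(1+\gamma)})$. ∎

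In [12, Theorem 3] the term $n^{\gamma/(1+\gamma)}$ appears with their larger $\gamma$ and an extra factor $\gamma^{1/(1+\gamma)}\ge1$. That theorem therefore follows as well.

## 5 Conclusion and Future Work

One elementary estimate for random signs gives both variants of the theorems of [12], with smaller exponents. Neither the Paley–Zygmund inequality, the Khintchine inequality, nor any moment above the second is needed.

For signs and $d\ge2$, the bound on false positives cannot fall below $1/2$. For a uniform point of the cube it tends to $0$ as $c$ grows [18]. It would be interesting to find an equally short argument that gives this decay and also covers every $c>\tau$ when $p<2$.

## Appendix A. Proof of Observation 1

Hölder's inequality gives $\|z\|_1\le d^{1-1/p}\|z\|_p$. If $p\ge2$, then $\|z\|_p\le\|z\|_2$ and $\rho=M$. If $p\le2$, Hölder's inequality gives $\|z\|_p\le d^{1/p-1/2}\|z\|_2$, so $\rho\|z\|_p\le\sqrt d\,\|z\|_2=M\|z\|_2$. ∎

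## Appendix B. Proof of Observation 3

Put $u=\tau_j/c\in(0,1)$. Since $\tau\le\tau_j$, we have $1-\mathsf p_{\mathsf{fp}}=\frac12(1-\tau/c)\ge\frac12(1-u)$. This exceeds $\frac12(1-u)^2$, which settles $j=2$. For $j=1$, use $u-u^2\le\frac14$:
$$\tfrac13(1-u^2)^2=\tfrac13(1-u)(1+u-u^2-u^3)\le\tfrac5{12}(1-u)<\tfrac12(1-u).\qquad∎$$
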